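# Minimal Norm, Nearly Minimal Variance: Multiplier Stabilization in Sampled Two-Stage Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Prices read from the multipliers of a sampled stochastic program change with the sample. A quadratic regularization of the dual, which in the limit selects the minimal-norm multiplier, has been observed to damp this effect. We prove that it does so nearly as well as possible. We consider feasible two-stage linear programs with fixed matrices, a bounded first-stage set and square-integrable data. Relatively complete recourse is not assumed. Variability is measured by the largest variance of a price average with scenario weights bounded by one. On a nonatomic scenario space, for every distribution, sample size $N$ and parameter $\beta\ge0$, the variability of the regularized multiplier equals its expected squared norm divided by $N$, up to a factor depending only on the matrices. Up to the same factor, no dual feasible rule of equal accuracy is less variable. The choice $\beta=1/N$ always makes both the duality gap and the variability vanish, and no choice of smaller order always does. Under additional boundedness, Slater and no-ties conditions, with deterministic costs, either the minimal-norm multiplier has variability $O(1/N)$, or every selection of exact multipliers remains variable in the limit. For densities with asymptotically independent power tails at the feasibility boundary, we also find the critical order of $\beta$ and the limit law of the mean price.

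**Keywords** Dual regularization · Minimal-norm multiplier · Sample average approximation · Variance of prices · Singular multipliers

**Mathematics Subject Classification** 90C15 · 90C31 · 90C46 · 60G70

## 1 Introduction and Motivation

In planning models, notably in the energy sector, the multipliers of a stochastic program are often more valuable than its decisions. They are used as prices, and their averages against production or load profiles are used to value assets. The model is solved on a sample of scenarios, so all these figures are random.

Lage, Sagastizábal and Solodov [1] proposed to stabilize them by subtracting $\frac\beta2\|\pi\|^2$ from the dual objective. For a fixed finite set of scenarios, this produces the minimal-norm multiplier as $\beta\to0$. Their experiments, continued on a large energy system in [2], show a marked reduction of variance. Three issues are left open in [1]: a theory of this reduction, which does not occur for every problem; quantitative stability of the dual variables; and the choice of $\beta$. Behind them lies a more basic question:

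*Is a multiplier of small norm also a multiplier of small variance, and could another pricing method do substantially better?*

We answer it for two-stage linear programs with fixed matrices and a bounded first-stage set. A *pricing rule* is any procedure that returns a feasible point $\pi$ of the sampled dual. Its *variability* $\mathcal V(\pi)$ is the largest variance of $\frac1N\sum_i\varphi(\xi^i)\pi^i$ over all profiles $|\varphi|\le1$. For the regularized multiplier $\pi_N^\beta$ and a nonatomic scenario space, Theorem 3.1 gives

$$
\frac{\mathbb E\|\pi_N^\beta\|_N^2}{N}\ \le\ \mathcal V(\pi_N^\beta)\ \le\ K^2\,\frac{\mathbb E\|\pi_N^\beta\|_N^2}{N}\ \le\ K^2\,\mathcal V(\pi).
$$

Here $\|\cdot\|_N$ is the root mean square over the sample, and $\pi$ is any rule whose expected duality gap does not exceed that of $\pi_N^\beta$. The constant $K$ depends only on the constraint matrices. No uniqueness, nondegeneracy, growth or relatively complete recourse is needed.

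The same analysis gives Lipschitz stability of the regularized multipliers with respect to the distribution (Theorem 3.2), and a distribution-free choice of $\beta$ of sharp order (Theorem 3.3). Under the additional assumptions of Section 4, it also shows when regularization is indispensable. This happens precisely when every multiplier of the true problem has a singular part, a phenomenon first studied by Rockafellar and Wets [3]. Enlarging the sample then stabilizes no selection of exact multipliers (Theorem 4.1). For power tails of index $\alpha$, regularization restores stability exactly when $\beta\gg N^{-1-1/\alpha}$. The singular part it then selects minimizes a weighted $\ell_p$-norm with $p=(\alpha+2)/(\alpha+1)$, although the penalty is quadratic (Theorem 4.2).

Stability theory for stochastic programs [4–6] mainly concerns values and decisions, and its rates for solutions involve growth or regularity moduli of the true problem. Limit laws for degenerate random linear programs of fixed size are obtained in [7], and uniform laws for subdifferentials of Lipschitz integrands in [8]. Sampling without relatively complete recourse is studied in [9, 10], with emphasis on primal feasibility. To our knowledge, no earlier result compares the variance of stabilized multipliers with that of all other selections.

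Several ingredients come from elsewhere. Lemma 2.1 is a form of the bound on scaled projections of Dikin, Stewart and Todd [11, 12]. Sensitivity bounds independent of the number of scenarios are known in stochastic integer programming [13]. The squared norm of a weight vector is a familiar proxy for variance in survey and causal statistics [14]. Poisson limits for primal solutions of sampled linear programs appear in [15], and selection by a rescaled penalty follows the viscosity method [16].

Section 2 establishes a deterministic sensitivity bound. Section 3 derives the variance estimates. Section 4 treats induced constraints and closes with an example.

## 2 A Sensitivity Analysis Perspective

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For a random vector, $\operatorname{Var}Z:=\mathbb E|Z-\mathbb EZ|^2$. Scenarios $\xi$ belong to a probability space $(\Xi,\mathcal F,P)$. The true problem is

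$$
\min\ \langle c,x\rangle+\mathbb E\langle q(\xi),y(\xi)\rangle\quad\text{s.t.}\quad x\in X,\quad Tx+Wy(\xi)=h(\xi),\ \ y(\xi)\ge0\ \text{ a.s.}\tag{1}
$$

The following assumptions hold throughout.

- The set $X=\{x\in\mathbb R^n:Bx\ge b\}$ is bounded, and $T,W$ are deterministic matrices with $m$ rows.
- The data $q,h$ are square integrable, and $D(\xi):=\{\pi:W^\top\pi\le q(\xi)\}$ is nonempty for every $\xi$.
- Problem (1) is feasible.

Let $\nu$ be a finite measure for which $q,h$ are square integrable. For $\beta\ge0$, set

$$
Q^\beta(z,\xi):=\sup_{\pi\in D(\xi)}\Big\{\langle\pi,z\rangle-\tfrac\beta2|\pi|^2\Big\},\qquad
v^\beta(\nu):=\min_{x\in X}\Big\{\langle c,x\rangle+\int Q^\beta(h-Tx,\xi)\,d\nu\Big\}.\tag{2}
$$

Every nonempty face of $D(\xi)$ contains a point of norm at most $C|q(\xi)|$, with $C$ depending only on $W$. Hence the value $v:=v^0(P)$ of (1) is finite. For $\beta>0$, the integrand in (2) has an integrable bound, uniformly on $X$.

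The dual objective, defined for $\pi\in L^2(\nu)$ with $\pi(\xi)\in D(\xi)$, is

$$
\Theta_\nu(\pi):=\int\langle\pi,h\rangle\,d\nu+g\Big(\int\pi\,d\nu\Big),\qquad g(p):=\min_{x\in X}\langle c-T^\top p,x\rangle .
$$

It is concave and continuous, and $\Theta_\nu\le v^0(\nu)$. Its maximizers are the square-integrable *multipliers*.

For $\beta>0$, the gradient of $Q^\beta(\cdot,\xi)$ at $h-Tx$ is

$$
\pi^\beta(x,\xi):=\operatorname{Proj}_{D(\xi)}\big((h(\xi)-Tx)/\beta\big).
$$

Thus $x$ solves (2) if and only if the following condition holds with $e=0$:

$$
x\ \text{ minimizes }\ \Big\langle c-T^\top\Big(\int\pi^\beta(x,\xi)\,d\nu+e\Big),\,\cdot\,\Big\rangle\ \text{ over }X.\tag{3}
$$

In that case $\pi_\nu^\beta:=\pi^\beta(x,\cdot)$ attains equality in weak duality. It is therefore the unique maximizer of $\Theta_\nu-\frac\beta2\|\cdot\|_\nu^2$, and

$$
v^\beta(\nu)=\Theta_\nu(\pi_\nu^\beta)-\tfrac\beta2\|\pi_\nu^\beta\|_\nu^2.\tag{4}
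$$

If $\Theta_\nu$ attains its maximum, $\pi_\nu^0$ denotes the maximizer of minimal norm. By the classical theorem on Tikhonov regularization in Hilbert space (see [16]), one then has

$$
\|\pi_\nu^\beta\|_\nu\le\|\pi_\nu^0\|_\nu,\qquad \pi_\nu^\beta\to\pi_\nu^0\ \text{ in }L^2(\nu)\ \text{ as }\beta\downarrow0.\tag{5}
$$

We now define the constant in our estimates. For a set $I$ of columns of $W$, let $\Pi_I$ be the orthogonal projector onto $\operatorname{Ker}W_I^\top$. Choose an orthonormal basis of each of these subspaces, and let $\mathcal U$ be the union of the bases. Let $A$ be the matrix whose columns are the vectors $T^\top u$, $u\in\mathcal U$, followed by the columns of $B^\top$. It has rank $n$, because $X$ is bounded. Put

$$
\chi:=\max_{A'}\ \max_{|e|\le1}\ \|(A')^{-1}T^\top e\|_1,\qquad K:=1+\chi,\tag{6}
$$

where $A'$ ranges over the nonsingular $n\times n$ submatrices of $A$. These numbers depend only on $T,W,B$. For example, suppose that the columns of $W$ are signed coordinate vectors and that $[T^\top\ B^\top]$ is totally unimodular. Using coordinate bases, $(A')^{-1}T^\top$ has entries in $\{0,\pm1\}$, so $\chi\le n\sqrt m$.

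**Lemma 2.1 (Sign-compatible solutions)** *Suppose that $Az=T^\top e$, and that a vector $d$ satisfies $z_j\langle A_j,d\rangle\ge0$ for every column $A_j$. Then*

$$
\sum_{j:\ \langle A_j,d\rangle\ne0}|z_j|\le\chi|e|.
$$

*Proof* Consider the polyhedron of all $z'$ such that $Az'=T^\top e$, $z'_jz_j\ge0$, and $z_j'=0$ whenever $z_j=0$. It contains $z$ and contains no line. Hence $z=z^1+z^2$, where $z^1$ is a convex combination of vertices and $z^2$ is a recession direction.

A vertex is supported on linearly independent columns of $A$, so $\|z^1\|_1\le\chi|e|$. Moreover,

$$
0=\langle Az^2,d\rangle=\sum_jz_j^2\langle A_j,d\rangle,
$$

and every term of this sum is nonnegative. Thus the $j$th component of $z^2$ vanishes whenever $\langle A_j,d\rangle\ne0$. □

The next result says that an imbalance in the first-stage optimality condition is absorbed by a comparable total change of the scenario prices. It makes no claim about the decisions, which may move far.

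**Theorem 2.1 (Sensitivity of scenario prices)** *Let $\beta>0$. If $(x,e)$ and $(x',e')$ satisfy (3) for the same measure $\nu$, then*

$$
\int|\pi^\beta(x,\xi)-\pi^\beta(x',\xi)|\,d\nu\le\chi|e-e'|.
$$

*Proof* Let $d=x'-x$, and consider the Lipschitz curve $t\mapsto\pi^\beta(x'-td,\xi)$ on $[0,1]$. On the set of $t$ where its active index set is $I$, it coincides with the projection onto the affine space $\{\pi:W_I^\top\pi=q_I(\xi)\}$. Its derivative is therefore $\Pi_ITd/\beta$ almost everywhere on that set. Expanding each $\Pi_I$ in its basis and integrating in $t$ gives

$$
\pi^\beta(x,\xi)-\pi^\beta(x',\xi)=\sum_{u\in\mathcal U}\omega_u(\xi)\,\langle T^\top u,d\rangle\,u,\qquad0\le\omega_u\le1/\beta.
$$

The coefficients $\omega_u$ are measurable by Fubini's theorem. Set $z_u:=\langle T^\top u,d\rangle\int\omega_u\,d\nu$. The integral to be estimated is at most $\sum_u|z_u|$.

Let $\mu,\mu'\ge0$ be multipliers of $Bx\ge b$ in the two linear programs (3). For each row $B_l$, set $z_l:=\mu_l-\mu_l'$. Subtracting the two stationarity conditions yields $Az=T^\top(e'-e)$. By complementarity,

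$$
z_lB_ld=\mu_l(B_lx'-b_l)+\mu_l'(B_lx-b_l)\ge0 .
$$

Also $z_u\langle T^\top u,d\rangle\ge0$, and $z_u=0$ when $\langle T^\top u,d\rangle=0$. Lemma 2.1 completes the proof. □

Let $\xi^1,\xi^2,\dots$ be independent with law $P$, and write $P_Nf:=\frac1N\sum_{i\le N}f(\xi^i)$. For the empirical measure we use the symbols $v_N^\beta$, $\Theta_N$, $\|\cdot\|_N$ and $\pi_N^\beta$. Its dual points are written $\pi=(\pi^1,\dots,\pi^N)$.

The sampled linear program is almost surely feasible and bounded. It has a dual solution whose norm is at most a constant, depending on $N$ and the matrices, times the norm of its cost vector. Consequently $\pi_N^0$ exists and $\mathbb E\|\pi_N^0\|_N^2<\infty$.

**Lemma 2.2 (Convergence of values)** *Problem (1) has a solution, and $\sup\Theta_P=v$. If $0\le\beta_N\to0$, then $v_N^{\beta_N}\to v$ almost surely and $\mathbb Ev_N^{\beta_N}\to v$.*

*Proof* As $\beta\downarrow0$, the continuous objectives in (2) increase to the objective of (1). Since $X$ is compact, a solution $x^*$ exists and $v^\beta(P)\uparrow v$. Together with (4), this gives $\sup\Theta_P=v$.

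For fixed $\beta>0$ and large $N$,

$$
v_N^\beta\le v_N^{\beta_N}\le\langle c,x^*\rangle+P_NQ^0(h-Tx^*,\cdot).
$$

The right side tends to $v$, almost surely and in $L^1$. The left side tends to $v^\beta(P)$ in both senses, by the uniform law of large numbers for continuous integrands with an integrable bound on a compact set [4, Chapter 7]. Now let $\beta\downarrow0$. □

## 3 A Statistical Perspective

A *pricing rule* is a measurable function $\pi=(\pi^1,\dots,\pi^N)$ of the sample, and possibly of independent auxiliary randomness, such that $\pi^i\in D(\xi^i)$ and $\mathbb E\|\pi\|_N^2<\infty$. The auxiliary randomness can describe, for instance, the choice of solver. Define

$$
\operatorname{gap}(\pi):=\mathbb E\big[v_N^0-\Theta_N(\pi)\big],\qquad
\mathcal V(\pi):=\sup_{\varphi:\Xi\to[-1,1]}\operatorname{Var}\Big(\frac1N\sum_{i=1}^N\varphi(\xi^i)\pi^i\Big),
$$

with the supremum over measurable $\varphi$. A rule is *exact* if its gap is zero.

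The weight $\varphi\equiv1$ gives the mean price studied in [1]. A general weight gives the marginal value of a resource whose availability depends on the scenario. Some statements below require $P$ to be nonatomic. This concerns the scenario space only, and $q,h$ may still have discrete laws.

**Theorem 3.1 (Norm, variance and near-optimality)** *Let $N\ge1$ and $\beta\ge0$.*

*(i) The regularized multiplier satisfies $\mathcal V(\pi_N^\beta)\le K^2\,\mathbb E\|\pi_N^\beta\|_N^2/N$.*

*(ii) If $P$ is nonatomic, every pricing rule satisfies $\mathcal V(\pi)\ge\mathbb E\|\pi\|_N^2/N$.*

*(iii) If $P$ is nonatomic, every pricing rule with $\operatorname{gap}(\pi)\le\operatorname{gap}(\pi_N^\beta)$ satisfies*

$$
\mathcal V(\pi_N^\beta)\le K^2\,\mathcal V(\pi).
$$

*In particular, this holds for every exact rule.*

*Proof* (i) Suppose first that $\beta>0$. Write $\pi=\pi_N^\beta$ and $Z=\frac1N\sum_j\varphi(\xi^j)\pi^j$. Fix $i$, and delete scenario $i$ without renormalizing: let $\nu=\frac1N\sum_{j\ne i}\delta_{\xi^j}$.

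A solution of the full sampled problem satisfies (3) for $\nu$ with $e=\pi^i/N$. A solution of the problem for $\nu$ satisfies (3) with $e=0$. By Theorem 2.1,

$$
\sum_{j\ne i}|\pi^j-\pi_\nu^\beta(\xi^j)|\le\chi|\pi^i|.
$$

The vector $Z_i:=\int\varphi\,\pi_\nu^\beta\,d\nu$ does not depend on $\xi^i$, and we have just shown that $|Z-Z_i|\le K|\pi^i|/N$. The Efron–Stein inequality [17, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E|Z-Z_i|^2$ for any such vectors $Z_i$. Hence

$$
\operatorname{Var}Z\le\frac{K^2}{N^2}\sum_i\mathbb E|\pi^i|^2=\frac{K^2}N\,\mathbb E\|\pi\|_N^2 .
$$

The case $\beta=0$ follows from (5) and dominated convergence.

(ii) Partition $\Xi$ into $M>N$ cells $\Xi_j$ of probability $1/M$, and put

$$
S_j:=\frac1N\sum_{i:\ \xi^i\in\Xi_j}\pi^i .
$$

Since $\mathbb P(S_j\ne0)\le N/M$, the Cauchy–Schwarz inequality gives $|\mathbb ES_j|^2\le(N/M)\,\mathbb E|S_j|^2$. Average the variance over the $2^M$ weights that equal $\pm1$ on each cell. The cross terms cancel, so

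$$
\mathcal V(\pi)\ge\sum_j\operatorname{Var}S_j\ge\Big(1-\frac NM\Big)\,\mathbb E\sum_j|S_j|^2 .
$$

With probability at least $1-N^2/M$, the scenarios lie in distinct cells, and then $\sum_j|S_j|^2=\|\pi\|_N^2/N$. Let $M\to\infty$.

(iii) If $\beta>0$, optimality in the regularized dual gives

$$
\tfrac\beta2\,\mathbb E\big[\|\pi_N^\beta\|_N^2-\|\pi\|_N^2\big]\le\operatorname{gap}(\pi)-\operatorname{gap}(\pi_N^\beta)\le0 .
$$

If $\beta=0$, the rule $\pi$ is exact, and so $\|\pi_N^0\|_N\le\|\pi\|_N$ almost surely. In both cases, combine (i) and (ii). □

The quantity $\|\pi_N^\beta\|_N^2/N$ is available from a single run. For nonatomic $P$, its expectation determines the variability within the factor $K^2$. Two examples explain the form of assertion (iii).

**Example 3.1 (The mean price alone is not enough)** Let $X=\{0\}$, $Q^0(z)=|z|$, and let $h$ be uniform on $[0,1]$. The exact mean price is constant. The regularized prices $\min\{h/\beta,1\}$ have positive variance. Thus (iii) fails with any constant if only $\varphi\equiv1$ is allowed, in agreement with the caveat in [1].

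**Example 3.2 (A factor of order $K^2$ can occur)** Let $0<\theta<1$, and take

$$
X=[-1,1],\quad T=(1,\theta,1)^\top,\quad W=[I\ \ {-I}],\quad D=[-1,1]^2\times[1,3],\quad c=1+\theta^2/2 .
$$

Let $h=(\pm2,0,0)^\top$ with equal probabilities. Formula (6) gives $K\le1+\sqrt3/\theta$.

Let $\eta$ be the sample mean of $\operatorname{sign}h_1$. Outside an event of exponentially small probability, $|\eta|\le\theta^2/2$. Then $x=0$ is optimal, and the multipliers are the dual feasible points with

$$
\pi_1=\operatorname{sign}h_1,\qquad\eta+\theta P_N\pi_2+P_N\pi_3=c .
$$

The one of minimal norm has $(\pi_2,\pi_3)=(\theta/2-\eta/\theta,\,1)$. Its variability is therefore at least $(1-o(1))/(\theta^2N)$.

Another exact rule uses $(\pi_2,\pi_3)=(0,\,c-\eta)$ when $|\eta|\le\theta^2/2$, and $\pi_N^0$ otherwise. For large $N$ its variability is at most $C/N$, with $C$ independent of $\theta$.

We next compare sampled prices with those of the true problem.

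**Theorem 3.2 (Quantitative stability of multipliers)**

*(i) Let $\beta>0$, and let $P'$ be any probability for which $q,h$ are square integrable. Then*

$$
\int|\pi_{P'}^\beta-\pi_P^\beta|\,dP'\le\chi\,\Big|\int\pi_P^\beta\,d(P'-P)\Big| .
$$

*(ii) For $\beta>0$ and $|\varphi|\le1$,*

$$
\mathbb E\Big|P_N(\varphi\,\pi_N^\beta)-\int\varphi\,\pi_P^\beta\,dP\Big|^2\le\frac{K^2\|\pi_P^\beta\|_P^2}N .\tag{7}
$$

*If (1) has a square-integrable multiplier, then (7) also holds for $\beta=0$, and $\mathcal V(\pi_N^\beta)\le K^2\|\pi_P^0\|_P^2/N$ for all $\beta\ge0$.*

*(iii) Conversely, let $P$ be nonatomic. If some rules $\pi_N$ satisfy $\operatorname{gap}(\pi_N)\to0$ and $\liminf_NN\mathcal V(\pi_N)<\infty$, then (1) has a square-integrable multiplier.*

*Proof* For (i), apply Theorem 2.1 with $\nu=P'$, $e=\int\pi_P^\beta\,d(P-P')$ and $e'=0$.

By (i), the norm of the error in (7) is at most

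$$
\chi\,|(P_N-P)\pi_P^\beta|+|(P_N-P)(\varphi\,\pi_P^\beta)| .
$$

Each of the two centered averages has root mean square at most $\|\pi_P^\beta\|_P/\sqrt N$. This proves (7). The rest of (ii) follows from (5), applied to both $P$ and $P_N$, and Fatou's lemma.

For (iii), define

$$
\bar\pi_N(\xi):=\frac1N\sum_i\mathbb E[\pi_N^i\mid\xi^i=\xi].
$$

This function is feasible for the true dual. By Jensen's inequality and Theorem 3.1(ii), $\|\bar\pi_N\|_P^2\le N\mathcal V(\pi_N)$. By concavity of $g$ and Lemma 2.2,

$$
\Theta_P(\bar\pi_N)\ge\mathbb E\,\Theta_N(\pi_N)\to v .
$$

A bounded subsequence has a weak cluster point in $L^2(P)$. The dual feasible set is weakly closed and $\Theta_P$ is weakly upper semicontinuous, so this point is a multiplier. □

When no square-integrable multiplier exists, $\beta$ has to balance accuracy against variability. A single choice works for all problems.

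**Theorem 3.3 (A universal order for the parameter)**

*(i) If $0<\beta_N\to0$, then $\operatorname{gap}(\pi_N^{\beta_N})\to0$ and $N\beta_N\mathcal V(\pi_N^{\beta_N})\to0$. In particular, for $\beta_N=1/N$ both the gap and the variability tend to zero.*

*(ii) For every nonnegative sequence $\beta_N=o(1/N)$, there is a problem (1) with $m=n=1$ and bounded $h$ having a density such that $\limsup_N\mathcal V(\pi_N^{\beta_N})\ge e^{-2}$.*

*Proof* By (4) and Lemma 2.2,

$$
\operatorname{gap}(\pi_N^{\beta_N})+\tfrac{\beta_N}2\,\mathbb E\|\pi_N^{\beta_N}\|_N^2=\mathbb E[v_N^0-v_N^{\beta_N}]\to0 .
$$

Both terms on the left are nonnegative, so Theorem 3.1(i) gives (i).

For (ii), minimize $x\in[0,2]$ subject to $x-y=h$, $y\ge0$, with $q=0$. Choose integers $N_1\ge4$ and $N_{j+1}\ge2N_j$ such that $N_j\beta_{N_j}<4^{-j}$. Let $1-h$ be uniform on $[4^{-j},2\cdot4^{-j}]$ with probability $1/N_j$, for $j\ge1$, and uniform on $[3/4,1]$ with the remaining probability.

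Take $N=N_j$. With probability at least $(1-2/N)^{N-1}$, exactly one observation falls in the $j$th interval and none falls in a later one. The largest $h^i$ then exceeds all the others by more than $N\beta_N$. The solution is $x=\max_ih^i-N\beta_N$, and the multiplier equals $N$ in that scenario and $0$ elsewhere. Thus $\|\pi_N^{\beta_N}\|_N^2/N=1$ on this event. Theorem 3.1(ii) concludes the proof. □

## 4 Application to Programs with Induced Constraints

Without relatively complete recourse, second-stage feasibility restricts the first-stage decision. A typical case is a capacity that must cover every possible demand. We now examine the prices of these induced constraints.

### 4.1 Regular and Singular Parts of the Price

Throughout this section we add the following assumption.

**(H)** The cost $q$ is deterministic, $h$ is bounded, and $W$ has full row rank. There are $\tilde x\in X$ and $\delta>0$ such that, almost surely, the ball of radius $\delta$ around $h-T\tilde x$ lies in $\{Wy:y\ge0\}$.

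The polyhedron $D$ is then pointed. Write $D=D_0+R\,\mathbb R_+^J$, where $D_0$ is the convex hull of its vertices and the columns $r_1,\dots,r_J$ of $R$ are its unit extreme rays. Pointedness provides $\gamma>0$ with $|Rw|\ge\gamma\|w\|_1$ for all $w\ge0$. Set

$$
Q_0(z):=\max_{\rho\in D_0}\langle\rho,z\rangle,\qquad s_k:=\operatorname{ess\,sup}\langle r_k,h\rangle,\qquad Y_k:=s_k-\langle r_k,h\rangle\ge0 .
$$

Problem (1) consists in minimizing $\langle c,x\rangle+\mathbb EQ_0(h-Tx)$ over $X$, subject to the induced constraints $R^\top Tx\ge s$. By (H), $\langle r_k,T\tilde x\rangle\ge s_k+\delta$ for every $k$.

Fix a solution $x^*$ and put $G(u):=\mathbb EQ_0(h-Tx^*+u)$. Let $\mathcal M$ be the set of pairs $(p,\lambda)$ satisfying

$$
p\in\partial G(0),\quad\lambda\ge0,\quad\langle\lambda,R^\top Tx^*-s\rangle=0,\quad g(p+R\lambda)=\langle c-T^\top(p+R\lambda),x^*\rangle .\tag{8}
$$

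These are the Karush–Kuhn–Tucker conditions, and Slater's condition makes $\mathcal M$ nonempty and compact.

For $(p,\lambda)\in\mathcal M$, interchange of subdifferential and expectation [4, Chapter 7] gives a selection $\rho(\xi)\in\partial Q_0(h-Tx^*)$ with mean $p$. Let $\varepsilon\ge0$ be such that $P(Y_k\le\varepsilon)>0$ whenever $\lambda_k>0$. Direct substitution, using (8), shows that

$$
\pi_\varepsilon:=\rho+\sum_{k:\ \lambda_k>0}\lambda_k\frac{\mathbf 1\{Y_k\le\varepsilon\}}{P(Y_k\le\varepsilon)}\,r_k\qquad\text{satisfies}\qquad\Theta_P(\pi_\varepsilon)\ge v-\varepsilon\|\lambda\|_1 .\tag{9}
$$

If $P(Y_k=0)=0$, the mass $\lambda_k$ is carried by sets whose probability vanishes with $\varepsilon$. This is the singular part of the price.

Every sampled dual point can be decomposed, measurably, as

$$
\pi^i=\rho^i+NRw^i,\qquad\rho^i\in D_0,\quad w^i\ge0 .
$$

Put $p_N:=P_N\rho$, $\lambda_N:=\sum_iw^i$, $Y^i:=Y(\xi^i)$ and $\ell(p,\lambda):=\langle s,\lambda\rangle+g(p+R\lambda)$. Then

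$$
\Theta_N(\pi)=P_N\langle\rho,h\rangle+\ell(p_N,\lambda_N)-\sum_i\langle w^i,Y^i\rangle .\tag{10}
$$

**Lemma 4.1 (Cluster points)** *Consider exact rules, or the rules $\pi_N^{\beta_N}$ with $\beta_N\to0$. Almost surely, $\|\lambda_N\|_1$ is bounded by a deterministic constant and $\operatorname{dist}((p_N,\lambda_N),\mathcal M)\to0$.*

*Proof* Set $\beta_N=0$ for exact rules. Then $\Theta_N(\pi)\ge v_N^{\beta_N}$. Testing the regularized dual with a fixed vertex of $D$ bounds this number below by a constant. On the other hand,

$$
\Theta_N(\pi)\le\langle c,\tilde x\rangle+P_N\langle\pi,h-T\tilde x\rangle\le C-\delta\|\lambda_N\|_1 .
$$

This proves boundedness.

Write $z=h-Tx^*$ and $a_N=p_N+R\lambda_N$. By (10),

$$
\begin{aligned}
\langle c,x^*\rangle+P_NQ_0(z)-\Theta_N(\pi)={}&P_N[Q_0(z)-\langle\rho,z\rangle]+\sum_i\langle w^i,Y^i\rangle\\
&+\langle\lambda_N,R^\top Tx^*-s\rangle+\big[\langle c-T^\top a_N,x^*\rangle-g(a_N)\big].
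\end{aligned}
$$

The left side tends to zero almost surely, by Lemma 2.2. The four terms on the right are nonnegative, so each tends to zero. The last two give the equalities in (8) at every cluster point $(p,\lambda)$. The first gives

$$
P_NQ_0(z+u)\ge P_NQ_0(z)+\langle p_N,u\rangle-o(1).
$$

The law of large numbers, applied for rational $u$, yields $p\in\partial G(0)$. □

**Theorem 4.1 (A dichotomy for exact prices)** *Assume (H), let $P$ be nonatomic, and suppose that no $Y_k$ has an atom in $(0,\infty)$. Exactly one of the following holds.*

*(a) Problem (1) has a bounded multiplier, and $\sup_{\beta\ge0}\mathcal V(\pi_N^\beta)=O(1/N)$.*

*(b) Problem (1) has no square-integrable multiplier, and there is $c_0>0$ such that every sequence of exact rules satisfies $\liminf_N\mathcal V(\pi_N)\ge c_0$.*

*Proof* Let $S:=\{k:P(Y_k=0)=0\}$. If some pair in $\mathcal M$ has $\lambda_S=0$, then (9) with $\varepsilon=0$ is a bounded multiplier. Theorem 3.2(ii) gives (a).

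Otherwise, $a:=\min_{\mathcal M}|\lambda_S|$ is positive. For an exact rule, (10) shows that $w_k^i>0$ only if $Y_k^i=\min_jY_k^j$. Indeed, any other mass could be moved to a minimizing scenario, increasing the objective. For $k\in S$, the law of $Y_k$ is continuous, so this scenario is almost surely unique and carries the whole mass $(\lambda_N)_k$. Therefore

$$
\frac{\|\pi\|_N}{\sqrt N}\ge\gamma\Big(\sum_i\|w^i\|_1^2\Big)^{1/2}-\frac C{\sqrt N}\ge\gamma\,|(\lambda_N)_S|-\frac C{\sqrt N},\tag{11}
$$

where $C=\max_{\rho\in D_0}|\rho|$. Lemma 4.1, Fatou's lemma and Theorem 3.1(ii) give the lower bound with $c_0=\gamma^2a^2$. By Theorem 3.2(ii), no square-integrable multiplier can exist. □

In case (b), choosing among exact multipliers cannot remove the variability, whereas Theorem 3.3 shows that a vanishing positive $\beta$ does.

### 4.2 The Limiting Price

Suppose now that $h$ has a density. Then $G$ is differentiable, so $\mathcal M=\{p^0\}\times\Lambda$, where $p^0=\nabla G(0)$ and $\Lambda$ is a polytope. Assume that, for some $\alpha>0$ and $\kappa_k>0$, as $t\downarrow0$,

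$$
P(Y_k\le t)=(\kappa_k+o(1))\,t^\alpha,\qquad P(Y_k\le t,\ Y_l\le t)=o(t^\alpha)\quad(k\ne l).\tag{12}
$$

For instance, (12) holds with $\alpha=(m+1)/2$ if $h$ is supported on an ellipsoid and has a positive continuous density there.

Let $y_{k1}<y_{k2}<\cdots$, for $k=1,\dots,J$, be the points of independent Poisson processes on $(0,\infty)$, with $\kappa_kt^\alpha$ expected points in $(0,t]$. For $a\ge0$, define

$$
\Psi_k^\tau(a):=\min\Big\{\sum_j\Big(w_jy_{kj}+\frac\tau2w_j^2\Big):w\ge0,\ \sum_jw_j=a\Big\}\qquad(0\le\tau<\infty),
$$

$$
\Psi_k^\infty(a):=\frac{\alpha+1}{\alpha+2}\Big(\frac{\alpha+1}{\kappa_k}\Big)^{1/(\alpha+1)}a^{(\alpha+2)/(\alpha+1)} .
$$

Let $\lambda^\tau$ minimize $\Psi^\tau(\lambda):=\sum_k\Psi_k^\tau(\lambda_k)$ over $\Lambda$. For $\tau>0$, it is unique by strict convexity. For $\tau=0$, the objective $\sum_ky_{k1}\lambda_k$ is linear and its coefficients have a joint density, so the minimizer is almost surely a unique vertex.

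**Theorem 4.2 (Critical parameter and selection principle)** *Assume (H) and (12), and let $h$ have a density. Let $0\le\beta_N\to0$ and $\tau_N:=N^{1+1/\alpha}\beta_N\to\tau\in[0,\infty]$.*

*(i) The mean price $P_N\pi_N^{\beta_N}$ converges in distribution to $p^0+R\lambda^\tau$. For $\tau=\infty$ this limit is deterministic, with*

$$
\lambda^\infty=\arg\min_{\lambda\in\Lambda}\ \sum_k\kappa_k^{-1/(\alpha+1)}\lambda_k^{(\alpha+2)/(\alpha+1)} .
$$

*For every sequence of exact rules, the mean price converges in distribution to $p^0+R\lambda^0$.*

*(ii) If $0\notin\Lambda$, then for large $N$ the variability $\mathcal V(\pi_N^{\beta_N})$ lies between two positive constants times $\min\{1,\ N^{-1}\beta_N^{-\alpha/(\alpha+1)}\}$. In particular, it tends to zero if and only if $\tau=\infty$.*

*Proof* Write $\beta=\beta_N$, and treat exact rules as the case $\beta=0$. Put

$$
\varepsilon:=\beta^{1/(\alpha+1)}\ \text{ if }\tau=\infty,\qquad\varepsilon:=N^{-1/\alpha}\ \text{ if }\tau<\infty .
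$$

In both cases $\varepsilon\to0$ and $\beta=o(\varepsilon)$. Moreover, $N\varepsilon^\alpha\to\infty$ in the first case and $N\varepsilon^\alpha=1$ in the second. By Lemma 4.1, we can fix $L$ such that $\Lambda$ and all $\lambda_N$ lie in $[0,L/2]^J$.

*Step 1: one induced constraint.* For $0\le a\le L$, let

$$
\Psi_{k,N}(a):=\min\Big\{\sum_i\Big(w_iY_k^i+\frac{N\beta}2w_i^2\Big):w\ge0,\ \sum_iw_i=a\Big\},
$$

and set $\Psi_N(\lambda):=\sum_k\Psi_{k,N}(\lambda_k)$. For $\beta>0$, duality gives

$$
\Psi_{k,N}(a)=\max_{t\ge0}\Big\{ta-\frac1{2N\beta}\sum_i(t-Y_k^i)_+^2\Big\}.\tag{13}
$$

The optimal weights are $w_i=(t-Y_k^i)_+/(N\beta)$, where $t$ is chosen so that they sum to $a$. Let $\bar t$ be the largest of these thresholds, over $k$, for $a=L$.

If $\tau=\infty$, then (12) and Chebyshev's inequality give, for every $t\ge0$,

$$
\frac1{2N\varepsilon^\alpha}\sum_i\Big(t-\frac{Y_k^i}\varepsilon\Big)_+^2\to\frac{\kappa_kt^{\alpha+2}}{(\alpha+1)(\alpha+2)}\quad\text{in probability}.
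$$

Convexity makes the convergence locally uniform. The limit is superlinear, and its conjugate is $\Psi_k^\infty$. Hence $\bar t=O_{\mathbb P}(\varepsilon)$, and $\Psi_{k,N}/\varepsilon\to\Psi_k^\infty$ uniformly on $[0,L]$, in probability.

If $\tau<\infty$, then (12) and the Poisson limit theorem show that the point sets $\{Y_k^i/\varepsilon\}_i$ converge jointly to the independent processes $\{y_{kj}\}_j$. Here $N\beta=\tau_N\varepsilon$, so only points within $\tau_NL$ of the smallest one can receive weight. The minimum depends continuously on these finitely many points and on $\tau_N$. Again $\bar t=O_{\mathbb P}(\varepsilon)$.

In both cases, therefore,

$$
\Psi_N/\varepsilon\to\Psi^\tau\quad\text{in distribution in }C([0,L]^J).\tag{14}
$$

*Step 2: the constraints decouple.* Define

$$
\mathcal C(w):=\sum_i\Big(\langle w^i,Y^i\rangle+\frac{N\beta}2|Rw^i|^2\Big).
$$

We claim that, uniformly for $\lambda\in[0,L]^J$,

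$$
\min\Big\{\mathcal C(w):w\ge0,\ \sum_iw^i=\lambda\Big\}=\Psi_N(\lambda)+o_{\mathbb P}(\varepsilon).\tag{15}
$$

For $\beta=0$ there is no error, so let $\beta>0$. Call scenario $i$ *exceptional* if at least two components of $Y^i$ are at most $2\bar t$. By (12), the number $n_N$ of such scenarios is $o_{\mathbb P}(N\varepsilon^\alpha)$. It follows that

$$
n_N\bar t^{\,2}/(N\beta)=o_{\mathbb P}(\varepsilon).
$$

For $\tau=\infty$ this uses $\beta=\varepsilon^{\alpha+1}$. For $\tau<\infty$ it holds because $n_N=0$ with probability tending to one.

For the upper bound in (15), use the optimal weights of Step 1. A nonexceptional scenario has at most one nonzero weight, and every weight is at most $\bar t/(N\beta)$. The excess over $\Psi_N(\lambda)$ is thus at most $J^2n_N\bar t^{\,2}/(2N\beta)$.

For the lower bound, let $t_k\in[0,\bar t]$ be optimal in (13) for $a=\lambda_k$. In a nonexceptional scenario,

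$$
\langle w^i,Y^i-t\rangle+\frac{N\beta}2|Rw^i|^2\ge-\frac1{2N\beta}\sum_k(t_k-Y_k^i)_+^2 .\tag{16}
$$

This is clear if all components of $Y^i$ exceed $2\bar t$. Otherwise, let $k$ be the only index with $Y_k^i\le2\bar t$, put $\sigma=(t_k-Y_k^i)_+$, and use

$$
\frac{N\beta}2|Rw^i|^2\ge\sigma\langle r_k,Rw^i\rangle-\frac{\sigma^2}{2N\beta}.
$$

The resulting coefficient of $w_k^i$ is $Y_k^i-t_k+\sigma\ge0$. That of $w_l^i$, for $l\ne k$, is at least $Y_l^i-2\bar t>0$. This proves (16).

In an exceptional scenario, the left side of (16) is at least $-\bar t^{\,2}/(2N\beta\gamma^2)$. Summing over $i$ and using (13) completes the proof of (15).

*Step 3: selection within $\Lambda$.* Keep the vectors $\rho^i$ of the optimal dual point fixed, and vary $w$. In $\frac\beta2\|\pi\|_N^2$, the cross term $\beta\sum_i\langle\rho^i,Rw^i\rangle$ is $O(\beta)=o(\varepsilon)$. By (10), (15) and optimality, there are random numbers $\eta_N\to0$ in probability such that

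$$
\ell(p_N,\lambda_N)-\Psi_N(\lambda_N)\ge\ell(p_N,\lambda)-\Psi_N(\lambda)-\varepsilon\eta_N\qquad\text{for all }\lambda\in[0,L]^J.\tag{17}
$$

Comparison with weights of the same total $\lambda_N$ also shows that the optimal weights satisfy $\mathcal C(w)=O_{\mathbb P}(\varepsilon)$.

Take any subsequence. By tightness, (14), Lemma 4.1 and Skorokhod's representation, we may pass to a further subsequence and assume that, almost surely,

$$
(p_N,\lambda_N,\Psi_N/\varepsilon,\eta_N)\to(p^0,\bar\lambda,\Psi^\tau,0),\qquad\bar\lambda\in\Lambda,
$$

with (17) still valid. Fix $\lambda'\in\Lambda$ and let $d=(\lambda'-\bar\lambda)/2$. For large $N$, the point $\lambda_N+d$ lies in $[0,L]^J$. We claim that, eventually,

$$
\ell(p_N,\lambda_N+d)\ge\ell(p_N,\lambda_N).\tag{18}
$$

The function $\ell$ is a minimum of finitely many affine functions, and by (8) it is constant on $\{p^0\}\times\Lambda$. An affine piece active at the midpoint $(p^0,\bar\lambda+d)$ is therefore constant in the direction $(0,d)$. For large $N$, one of these pieces attains the minimum at $(p_N,\lambda_N+d)$. It takes the same value at $(p_N,\lambda_N)$, where it majorizes $\ell$. This gives (18).

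Insert $\lambda=\lambda_N+d$ in (17), use (18), divide by $\varepsilon$ and pass to the limit. We obtain

$$
\Psi^\tau(\bar\lambda)\le\Psi^\tau(\bar\lambda+d)\le\tfrac12\Psi^\tau(\bar\lambda)+\tfrac12\Psi^\tau(\lambda').
$$

Hence $\bar\lambda=\lambda^\tau$. Since the mean price is $p_N+R\lambda_N$, assertion (i) follows.

*Step 4: variability.* We show that $\mathcal V(\pi_N^\beta)$ has order $1/(N\varepsilon^\alpha)$, which is equivalent to (ii).

If $\tau<\infty$, the upper bound holds because $P_N|\pi|\le C+\|\lambda_N\|_1$ is bounded. If $\tau=\infty$, the function in (9) satisfies $\|\pi_\varepsilon\|_P^2\le C\varepsilon^{-\alpha}$. Optimality of $\pi_P^\beta$ gives

$$
\tfrac\beta2\|\pi_P^\beta\|_P^2\le v-\Theta_P(\pi_\varepsilon)+\tfrac\beta2\|\pi_\varepsilon\|_P^2\le C'\varepsilon .
$$

Thus $\|\pi_P^\beta\|_P^2\le2C'\varepsilon^{-\alpha}$, and (7) yields the upper bound.

For the lower bound, $0\notin\Lambda$ provides $a>0$ such that $\|\lambda_N\|_1\ge2a$ with probability tending to one. We also have $\sum_i\langle w^i,Y^i\rangle\le\mathcal C(w)=O_{\mathbb P}(\varepsilon)$. By this and (12), there are constants $M,M'$ such that, for large $N$, the following hold with probability at least $1/2$: the weights $w_k^i$ with $Y_k^i\le M\varepsilon$ sum to at least $a$, and they belong to at most $M'N\varepsilon^\alpha$ scenarios. By the Cauchy–Schwarz inequality,

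$$
\sum_i\|w^i\|_1^2\ge\frac{a^2}{M'N\varepsilon^\alpha}
$$

on this event. The first inequality in (11) holds for every dual point, and its term $C/\sqrt N$ is negligible because $\varepsilon\to0$. Theorem 3.1(ii) finishes the proof. □

### 4.3 A Capacity Pricing Example

A capacity $x\in[0,2]$, of unit cost, must satisfy $x\ge h_1$ and $2x\ge h_2$. The demands $h_1,h_2$ are independent and uniform on $[0,1]$ and $[1,2]$, respectively. Thus $T=(1,2)^\top$, $W=-I$ and $q=0$. We find

$$
x^*=1,\qquad p^0=0,\qquad R=I,\qquad\Lambda=\{\lambda\ge0:\lambda_1+2\lambda_2=1\},\qquad\alpha=\kappa_1=\kappa_2=1 .
$$

The critical order of the parameter is $N^{-2}$.

For exact rules, and whenever $N^2\beta_N\to0$, the limiting mean price minimizes $E_1\lambda_1+E_2\lambda_2$ over $\Lambda$, where $E_1,E_2$ are independent standard exponential variables. It equals $(1,0)$ with probability $1/3$ and $(0,1/2)$ with probability $2/3$. So even the unweighted mean price differs substantially between two independent runs, with limiting probability $4/9$.

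If $\beta_N\to0$ and $N^2\beta_N\to\infty$, the mean price converges to the minimizer of $\lambda_1^{3/2}+\lambda_2^{3/2}$, namely $(1/9,4/9)$. The variability has order $1/(N\sqrt{\beta_N})$. This stabilized price differs from $(1/5,2/5)$, the point of $\Lambda$ of least Euclidean norm. It also differs from $(1/3,1/3)$, the limit obtained by averaging many exact runs.

## Conclusions

For two-stage linear programs with fixed matrices, a bounded first-stage set and a nonatomic scenario space, the norm of the regularized multiplier measures its sampling variability. As a result, the stabilization of [1] is optimal at its level of accuracy among all dual feasible rules, within a factor independent of the distribution and of the sample size. When the true problem has a square-integrable multiplier, the minimal-norm selection already achieves variability $O(1/N)$. In the singular case of Theorem 4.1, exactness must be given up, and $\beta=1/N$ is always sufficient.

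The comparison concerns the worst bounded profile, and the factor $K^2$ can be large. Examples 3.1 and 3.2 show that neither feature can simply be removed. Random technology matrices and multistage problems are not covered by these results.
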